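# Approximate Minimum Cycle Bases of Directed Graphs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cycle bases of directed graphs with m edges and non-negative weights. A cycle is a non-zero circulation with entries in {−1, 0, 1}, not necessarily connected, and independence is over Q. Known exact and constant-factor algorithms need matrix multiplication time on sparse graphs. The known fast constructions guarantee only a logarithmic ratio or worse.

We give a randomized algorithm that computes an O((log log m)⁶)-approximate minimum cycle basis in time m^{1+o(1)}. For every fixed ε > 0, we also estimate the weight of a minimum basis within the constant factor O(ε⁻⁵) in time O(m^{1+ε}). Both algorithms succeed with probability 3/4. For unit weights the basis is listed explicitly. For general weights it is returned in a compact form from which each cycle can be listed in time linear in its length.

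The main idea is that a logarithmic loss in metric decomposition is cancelled by a logarithmic gain from the integrality of determinants. The results do not cover bases over F₂.

Key words and phrases: minimum cycle basis, approximation algorithm, candidate set, small singular values

## 1. INTRODUCTION

Throughout, G is a directed graph with n vertices, m edges and non-negative edge weights w. Its *cycle space* Z(G) consists of the rational circulations. A *cycle* is a non-zero circulation with entries in {−1, 0, 1}. It is thus an even subgraph traversed along closed trails, with edges allowed in either direction. A *circuit* is a cycle that follows one simple closed path. The weight of a cycle is the total weight of its edges. A *minimum cycle basis* (MCB) is a basis of Z(G) that consists of cycles and has the least total weight. We denote this weight by μ(G).

A cycle basis gives a complete and irredundant system of Kirchhoff voltage equations, and a light basis makes that system sparse. Such a basis is usually computed as a preprocessing step for a sparse network. It is therefore desirable that computing it should cost little more than reading the network.

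Horton [1987] gave the first polynomial algorithm, for the undirected problem over F₂. Liebchen and Rizzi [2005] carried his approach over to Q. Mehlhorn and Michail [2009] obtained O(m²n) randomized and O(m³n) deterministic time for directed graphs. They also sped up the approximation algorithms, singled out sparse graphs as the important case, and asked for smaller candidate sets. The fastest exact algorithm we know of is the O(m^ω) Monte Carlo algorithm of Amaldi et al. [2009], where ω is the exponent of matrix multiplication; see also Rathod [2021]. For general graphs we know of no earlier subquadratic algorithm with ratio o(log n), even for estimating μ(G).

*Our results.* For every integer k with 2 ≤ k ≤ (log m)^{1/3}, we compute a cycle basis over Q of weight O(k⁵)μ(G) in time m^{1+O((log log m)/k)}. This gives ratio O((log log m)⁶) in time m^{1+o(1)}. For the weight alone, the same ratio O(k⁵) is obtained in time m^{1+O(1/k)}. So μ(G) can be estimated within a constant factor in time O(m^{1+ε}), for any fixed ε > 0.

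The algorithms are Monte Carlo with success probability 3/4. Some basis members may be unions of edge-disjoint circuits. Cycles are returned as lists of edges and of paths in O(k) stored forests. For unit weights they can be written out in full within the time bound.

Section 2 reviews earlier work and the tools we borrow. Section 3 constructs a candidate set of almost linear size and shows that it spans most of what it should in a numerically robust way. Section 4 extracts a basis from it. Section 5 treats weight estimation, and Section 6 lists open problems.

## 2. PRELIMINARIES AND RELATED WORK

Loops and parallel edges are allowed, and isolated vertices are ignored. Paths, distances and bridges refer to the underlying undirected graph. An integer circulation x has weight Σ w(e)|x_e|. We write w(G) for the total edge weight. Rational vectors are independent over Q exactly when they are independent over R, and we use both fields.

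We fix k as above and put **L = m^{1/k}**. The letter m always refers to the input. We may assume that m exceeds an absolute constant, so any factor (log m)^{O(k)} is at most L. The notation poly(L) means L^{O(1)} with an absolute exponent. Bridges of the input are deleted first, so every graph below has at most m vertices.

"With high probability" (w.h.p.) means with failure probability m^{−c}, for a constant c of our choice. A run in which such an event fails counts as a failure and contributes zero to expectations. Arithmetic operations and random draws have unit cost. Exact linear algebra is performed only on matrices of order poly(L). All other linear algebra is needed only to inverse polynomial accuracy.

**Lemma 2.1.** *(a) Integer circulations that span Z(G) have total weight at least μ(G), and some MCB consists of circuits. (b) Deleting an edge at most doubles μ. (c) If G has no bridge, then w(G) ≤ μ(G).*

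*Proof.* An integer circulation is a sum of circuits without cancellation, which gives (a). For (b), let C₀ be the lightest circuit of an MCB through the deleted edge; if there is none, nothing changes. Drop C₀, and replace every other basis circuit C through that edge by the combination C ± C₀ that avoids it. Now apply (a). For (c), every edge lies in some member of every basis. □

### 2.1 Previous algorithms

Exact algorithms follow one of two schemes. They either extract a basis greedily from O(mn) candidates [Horton 1987], or repeatedly find a shortest cycle that is not orthogonal to a support vector [de Pina 1995]. Mehlhorn and Michail [2009] combine the two. Near-linear algorithms are known for planar graphs [Borradaile et al. 2010] and for partial 2-trees [Doerr et al. 2013]. These also use a compact output.

The (2k−1)-approximation of Kavitha et al. [2007] solves the exact problem on a spanner, so it gains nothing when m = O(n).

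A different line of work avoids linear algebra. Every graph has a basis of weight O(w(G) log n) [Rizzi 2009]. Low-stretch trees give a slightly weaker bound in near-linear time [Elkin et al. 2007; Abraham and Neiman 2012]. These guarantees compare the basis with w(G). Such a comparison cannot give ratio o(log n), because μ(G)/w(G) is of order log n in cubic graphs of logarithmic girth.

### 2.2 Tools

We use a variant of the random-shift clustering of Miller et al. [2013]. To *cluster with parameter b*, draw independent exponential variables X_c of mean one for the vertices c. Assign each vertex v to the centre c that minimizes X_c·exp(d(c,v)/b). One run of Dijkstra's algorithm finds the clusters and a shortest path tree in each. Let r(v) be the distance from v to its centre.

Part (c) of the next lemma is a form of the averaging bound of Kyng et al. [2025], who trace it to work of Haeupler and Wajc and of Czumaj and Davies.

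**Lemma 2.2.**

*(a) Conditioned on the centre of u, the ball of radius ρ around u lies in one cluster with probability at least exp(−2ρ/b) ≥ 1 − 2ρ/b.*

*(b) W.h.p. r(v) = O(b log m) for all v, and every ball of radius b meets O(log m) clusters.*

*(c) If ln b is uniform in an interval of length ln L, then E[r(u)/b] ≤ k.*

*Proof.* The values compared at u are independent exponentials with rates a_c = exp(−d(c,u)/b). Their total rate S lies in [1, m]. Centre c wins with probability a_c/S. It wins by a factor of at least x ≥ 1 with probability a_c/(a_c + x(S − a_c)) ≥ a_c/(xS). For x = exp(2ρ/b) it then wins on the whole ball. This proves (a).

W.h.p. all X_c lie between m^{−O(1)} and O(log m), which bounds r(v). A centre that wins within distance b of u has, at u, at most exp(2) times the minimum value. That minimum is O(log m)/S w.h.p. By a Chernoff bound, only O(log m) values are O(log m)/S. This proves (b).

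Finally, let β = 1/b. Then E[r(u) | β] = −d(ln S)/dβ, and β has density 1/(β ln L). Integration gives E[βr(u)] ≤ ln m/ln L = k. □

We quote two further results.

- *Metric partitions* [Fakcharoenphol et al. 2004]. A metric on n points has random partitions P_s, one for each power of two s, into parts of diameter at most s, such that Σ_s s·Pr[P_s separates u and v] = O(log n)·d(u,v) for all u, v.
- *Spanners* [Thorup and Zwick 2005]. For a graph with n′ vertices and m′ edges, one can construct a subgraph with O(k·n′^{1+1/k}) edges in expected time Õ(k·m′·n′^{1/k}). An accompanying oracle reports paths of stretch at most 2k−1 in this subgraph, in time O(k) plus the number of their edges.

The last tool is the determinant argument of Lück [1994]. Elek [2010] used this argument to estimate Betti numbers with additive error.

**Lemma 2.3.** *An integer matrix M has at most ‖M‖_F²/(2 ln L) singular values in (0, 1/L), where ‖·‖_F is the Frobenius norm.*

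*Proof.* The product of the non-zero eigenvalues of MᵀM is, up to sign, a coefficient of the characteristic polynomial. Hence it is at least 1. If a of these eigenvalues are below L⁻², the product is at most L^{−2a}·exp(tr MᵀM). □

## 3. A ROBUST COLLECTION

Call a graph *compact* if its weights lie in [1, L⁴] and any two vertices in the same component are joined by a path of at most L⁴ edges. Section 4.3 reduces the problem to such graphs.

In this section H is compact and has h ≤ m edges. For the analysis, fix an MCB 𝓑 of H that consists of circuits.

### 3.1 Shells

Sample each edge with probability L⁻²², and call one endpoint of each sampled edge a *hub*. Give each component without a hub an arbitrary one. Grow a shortest path forest from the hubs, and let δ(v) be the distance from v to the nearest hub. W.h.p. the following holds for every vertex v:

(∗) only poly(L) edges have both ends at distance less than δ(v) from v.

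Indeed, order the edges by the distance of their farther end from v. W.h.p. one of the first O(L²² log m) is sampled.

For e = uv let ℓ(e) = δ(u) + w(e) + δ(v), so that ℓ(e) ≤ 3L⁸. Contract the trees of the forest, give the edges between them the lengths ℓ, and compute a spanner. Suppose it has z edges. Let H₀ be the forest together with these edges, so dim Z(H₀) ≤ z. Define the *slack*

σ = z + h/L²⁰.

The expected number of sampled hubs is at most h/L²², and z is O(kL) times their number. Hence Eσ ≤ 2h/L²⁰.

For each e outside H₀, the oracle yields a circuit F_e that consists of e and a path in H₀, with

w(F_e) ≤ 2kℓ(e) ≤ L⁹.

Restriction to the edges outside H₀ maps Z(H) onto the whole coordinate space. Its kernel is Z(H₀), and it maps F_e, suitably oriented, to the unit vector of e.

Choose θ uniformly in [0,1), and round each ℓ(e) up to the next number of the form τ = 2^{i+θ} with i an integer. The edges rounded to τ form the *shell* K_τ. There are O(log m) shells. Let 𝓑_τ consist of the members of 𝓑 contained in K_τ. Let q_τ count the members that have edges both inside and outside K_τ.

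**Lemma 3.1.** *E Σ_τ τq_τ = O(μ(H)).*

*Proof.* Let C ∈ 𝓑, and let λ be the largest value of ℓ on C. The values of ℓ on C differ by at most 2w(C). The circuit contributes only if it is split between shells, and then at most 4λ. This suffices if λ ≤ 4w(C). Otherwise C is split with probability at most log₂(λ/(λ − 2w(C))) = O(w(C)/λ). □

### 3.2 The candidates

Fix a shell K = K_τ and write q = q_τ. Let t₀ = Θ(τ/log m) be a power of two. Choose it small enough that t₀ ≤ τ/20 and that clustering with parameter t₀ gives radius less than τ/10 w.h.p. Put t_i = 2^i·t₀, and let J be the least index with t_J ≥ τ. Then **J = O(log log m)**.

For 1 ≤ i ≤ J we construct a family 𝒜_i. Let s = t_i, and ignore the edges of K heavier than 3s. Cluster O(L log m) times independently, with parameter 3s/ln L. Put into 𝒜_i the fundamental circuits of every cluster with respect to its tree. These clusters form a neighbourhood cover in the sense of Awerbuch and Peleg [1990]. By Lemma 2.2, w.h.p. every ball of radius 3s/2 lies in one of them, and therefore:

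- 𝒜_i has at most h·poly(L) members, each of weight O(kt_i).
- The vector of every closed walk in K of weight at most 3s is a combination of members of 𝒜_i whose coefficients have total absolute value at most 3s.

The second property uses that all weights are at least 1. We also let 𝒜_{J+1} consist of the circuits F_e for e in K \ H₀. Their weight is O(kt_{J+1}).

Together the families contain h·poly(L) edge occurrences. *Discard* every edge of K \ H₀ that accounts for more than a 1/σ fraction of them. At most σ edges are discarded. Let E′ consist of the remaining edges of K \ H₀, and let π denote restriction to E′.

Let A_i be the matrix with columns π(C) for C ∈ 𝒜_i. Since σ ≥ h/L²⁰, each row and column of A_i has poly(L) non-zero entries. Hence ‖A_i‖ ≤ poly(L). Moreover, π(𝓑) spans Q^{E′}, so the span of π(𝓑_τ) has codimension at most q.

The next lemma is the central step. The factor log m from the metric partitions is divided by the factor ln L from Lemma 2.3.

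**Lemma 3.2.** *There are numbers d₁, …, d_J such that A_iA_iᵀ has at most d_i eigenvalues below 1/poly(L), and*

Σ_i t_i·d_i = O(k·w(𝓑_τ) + τq + τσ).

*Proof.* Apply the metric partitions to each component of K. Let κ_s count the pairs (C, e) with e ∈ C ∈ 𝓑_τ for which P_s separates the ends of e. Fix an outcome with

Σ_s sκ_s = O(log m)·w(𝓑_τ).

Let s = t_i. Let X be the set of edges of K that are separated by P_s or are heavier than s. Let B be the matrix whose columns are the members of 𝓑_τ of weight at most s, and let n_s count the other members. The submatrix B_X formed by the rows in X satisfies ‖B_X‖_F² ≤ κ_s. Consider the real space

V = Z(K − X) + col(B),

which has dimension at least |E′| − q − n_s.

We first express each x ∈ V through the candidates. Put α = B_X⁺x_X, where B_X⁺ is the pseudoinverse, and put y = x − Bα. Then y ∈ Z(K − X).

Choose a representative in each part of P_s, and fix shortest paths in K from it to the vertices of that part. For an edge e = uv of K − X, let D_e be the closed walk from the representative to u, along e, and back from v. Its weight is at most 3s. We have y = Σ y_e·D_e, because the paths cancel by flow conservation.

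Let Â be the unrestricted matrix of 𝒜_i, and let D be the matrix with columns D_e. Write B = ÂR₁ and D = ÂR₂, where every column of R₁ and R₂ has norm at most 3s. Then

πx = A_i(R₁α + R₂y).

Let F be the matrix with columns F_e for e ∈ E′. Each of F, B, R₁ and R₂ has squared Frobenius norm at most h·poly(L). Each therefore has operator norm poly(L) on a subspace of codimension at most σ, which we call its *good subspace*. Impose the following linear conditions on x ∈ V.

1. x = Fπx. This amounts to at most 2σ conditions, because x − Fπx lies in the span of Z(H₀) and the circuits F_e of the discarded edges.
2. πx lies in the good subspace of F, α lies in those of B and R₁, and y lies in that of R₂. These are at most 4σ conditions.
3. x_X is orthogonal to the left singular vectors of B_X with singular value in (0, 1/L). By Lemma 2.3 these are at most κ_s/(2 ln L) conditions.

On the resulting subspace V′ the map π is injective. Successively, ‖x‖, ‖α‖, ‖y‖ and ‖R₁α + R₂y‖ are at most poly(L)‖πx‖. Hence

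‖πx‖² = ⟨A_iᵀπx, R₁α + R₂y⟩ ≤ poly(L)·‖A_iᵀπx‖·‖πx‖.

By the min-max principle we may take d_i = q + n_s + κ_s/(2 ln L) + 6σ. The bound on the sum follows from Σ_s s·n_s ≤ 2w(𝓑_τ), Σ_i t_i ≤ 4τ and ln m/ln L = k. □

Below t₀ we can afford exact computation.

**Lemma 3.3.** *In time h·poly(L) we can find w.h.p. a set I₀ of circuits of K with independent restrictions, and an orthonormal basis of the span of π(I₀) with h·poly(L) non-zero entries. If g₀ is the codimension of this span, then*

E[w(I₀) + t₀g₀] = O(w(𝓑_τ) + τq).

*Proof.* Ignore the edges heavier than τ/20, and cluster with parameter t₀. Let e = uv lie in a cluster. Then τ/2 < ℓ(e) ≤ 2δ(u) + τ/10, so δ(u) > τ/5. The cluster has diameter less than τ/5, so by (∗) it has poly(L) edges.

Call a circuit *local* if it lies in a cluster and has weight at most t₀. Compute an exact MCB of each cluster. Run the greedy algorithm on its local members, testing independence after restriction to E′. For any threshold, the members of an MCB up to that weight span all circuits up to that weight. So we obtain a minimum weight basis I₀ of the matroid of all restricted local circuits. Different clusters use disjoint coordinates, so this step and the orthonormalization are done cluster by cluster.

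A circuit C ∈ 𝓑_τ fails to be local with probability at most w(C)/t₀. This is trivial if w(C) > t₀, and follows from Lemma 2.2(a) otherwise. Let f be the number that fail, so that E[t₀f] ≤ w(𝓑_τ). The others span a subspace of codimension at most q + f. Hence g₀ ≤ q + f. Extending a maximal independent subset of them to a basis of the matroid shows that w(I₀) ≤ w(𝓑_τ) + t₀(q + f). □

## 4. THE NEW ALGORITHM

Figure 1 gives an outline. We describe the steps from the inside out.

```
Remove bridges, round the weights, and set aside O(1) disjoint circuits.
Decompose the graph into O(k) compact graphs.
for every shell of every compact graph do
    Compute I_0 and the candidate families.
    for i = 1 to J+1 do
        Extend the independent set by candidates of the i-th family.
    Find a few circuits that span the missing dimensions.
Lift the selected circuits to the input graph.
Complete them to a basis with random cycles.
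```
Fig. 1. Outline of the algorithm.

### 4.1 Selecting columns

We use two standard routines for matrices given by matrix-vector products. First, Richardson iteration applies the inverse of a positive definite matrix of condition number κ, to relative error η, with O(κ log(κ/η)) products. Second, if ‖M‖ ≤ Γ, then all diagonal entries of M can be estimated within ±η w.h.p. One averages x_j(Mx)_j over O(Γ²η⁻² log m) random sign vectors x [Bekas et al. 2007], and Hoeffding's inequality gives the guarantee.

The following lemma is leverage score sampling [Spielman and Srivastava 2011].

**Lemma 4.1.** *Let M be positive semidefinite of order R ≤ m^{O(1)}, with ‖M‖ ≤ Γ. Let λ, η ∈ [1/Γ, 1]. With poly(Γ log m) products we can find w.h.p. an index set X of size*

O(log m)·(tr λ(M + λI)⁻¹ + ηR)

*such that the principal submatrix of M outside X has all eigenvalues at least λ.*

*Proof.* Overestimate the diagonal entries of λ(M + λI)⁻¹ by at most η. Put j into X independently with probability p_j, equal to Θ(log m) times its estimate and capped at 1. Let e_j be the j-th unit vector. The matrix Chernoff bound [Tropp 2012] gives w.h.p.

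M + Σ_{j∈X} (λ/p_j)·e_je_jᵀ ⪰ (M + λI)/2.

For a vector x that vanishes on X, this says xᵀMx ≥ λ‖x‖². Repeat the sampling until |X| ≤ 2Σp_j, which takes O(log m) trials w.h.p. □

The next lemma replaces Gaussian elimination. It is a statement of restricted invertibility type [Bourgain and Tzafriri 1987]. Local search on a log-determinant is a familiar way to select columns; see, for example, Bhaskara et al. [2023]. Here we charge a fixed price for each column and make many moves at once.

**Lemma 4.2.** *Let log m ≤ P ≤ m^{O(1)}. Let A be a real matrix with at most σP rows and columns and with ‖A‖ ≤ P. Suppose that at least ρ of its singular values are at least 1/P. With poly(P) products by A and Aᵀ and σ·poly(P) further operations, we can find w.h.p. at least ρ − O(σ) independent columns that form a matrix with least singular value at least P⁻³.*

*Proof.* Put λ = P⁻⁵, u = σ/P⁴ and p = λ/(2P²). For a set S of columns and a column c, define

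M_S = λI + A_SA_Sᵀ,

a_c(S) = 1 + cᵀ(M_{S∖c})⁻¹c,

Φ(S) = ln det M_S − |S|·ln P².

The quantity a_c(S) lies in [1, 1 + P⁷] and does not increase as S grows. The determinant formula for a rank-one update gives

Φ(S ∪ c) − Φ(S ∖ c) = ln(a_c(S)/P²).

For c ∉ S, the number a_c(S) − 1 is a diagonal entry of AᵀM_S⁻¹A. For c ∈ S, the number 1/a_c(S) is a diagonal entry of λ(λI + A_SᵀA_S)⁻¹. So poly(P) products suffice to estimate all a_c(S) within a factor of two.

*The search.* Start with S = ∅. In each round, let U⁺ consist of the columns outside S with estimate at least 8P². Let U⁻ consist of the columns in S with estimate at most P²/8.

- If |U⁺| > u, add each member of U⁺ independently with probability p.
- Otherwise, if |U⁻| > u, remove each member of U⁻ independently with probability p.
- Otherwise stop.

*Number of rounds.* Let S′ be the set after a round. We use the identities

1/a_c(S) = min_x [(1 − ⟨c,x⟩)² + xᵀM_{S∖c}x],

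a_c(S) = 1 + min_y [‖y‖² + ‖c − A_{S∖c}y‖²/λ].

In an adding round, keep the minimizer x of the first identity. The quadratic term grows in expectation by at most pP²‖x‖² ≤ λ‖x‖². Hence E[1/a_c(S′)] ≤ 2/a_c(S), which is at most 1/(2P²) for c ∈ U⁺.

In a removing round, take the minimizer y of the second identity and set its removed coordinates to zero. The expected squared residual is at most twice the old one plus 2pP²‖y‖² = λ‖y‖². Hence E[a_c(S′)] ≤ 2a_c(S), which is at most P²/2 for c ∈ U⁻.

Perform the moves of a round one at a time. By monotonicity, adding c raises Φ by at least ln(a_c(S′)/P²), and removing c raises it by at least ln(P²/a_c(S′)). The value a_c(S′) is independent of the coin of c. By Jensen's inequality, each round therefore raises Φ by at least pu·ln 2 in expectation.

The range of Φ is O(σP log P). So the expected number of remaining rounds is poly(P) from any state. Markov's inequality, applied O(log m) times in succession, bounds the number of rounds by poly(P) w.h.p.

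*Size.* At the end, all but u columns outside S have a_c(S) ≤ 16P². Intersect the span of the top ρ left singular vectors of A with the orthogonal complement of col(A_S). Call the result W, and let Π be the projection onto it. Then dim W ≥ ρ − |S|.

We have Πc = 0 for c ∈ S. For other c we have ‖Πc‖² ≤ min(λa_c(S), P²), since M_S acts as λ on W. Thus

(dim W)/P² ≤ Σ_c ‖Πc‖² ≤ 16λP²·σP + uP² = 17σ/P².

It follows that |S| ≥ ρ − 17σ.

*Conditioning.* All but u columns of S have a_c(S) ≥ P²/16. Hence

tr λ(λI + A_SᵀA_S)⁻¹ = Σ_{c∈S} 1/a_c(S) ≤ 17σ/P.

Apply Lemma 4.1 to A_SᵀA_S with η = P⁻². It removes O(σ) columns, and the Gram matrix of the rest has all eigenvalues at least λ. □

### 4.2 Compact graphs

For an edge set Y, let Z(Y) denote the circulations supported on Y.

**Lemma 4.3.** *Let H be compact with h edges. In expected time h·L^{O(log log m)} we can compute w.h.p. an independent set I of circuits and an edge set Y such that*

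span I + Z(Y) = Z(H),  E w(I) = O(k²μ(H) + h),  E|Y| ≤ h/L⁹.

*Proof.* Consider one shell. Fix P = poly(L) such that every A_i has at most σP rows and columns and norm at most P, and such that A_iA_iᵀ has at most d_i eigenvalues below P⁻². Since A_{J+1} contains an identity matrix, we put d_{J+1} = 0.

We build sets I₀ ⊆ I₁ ⊆ … ⊆ I_{J+1} with independent restrictions. The columns of a sparse matrix Q_i form a basis of the span of π(I_i). Let g_i be the codimension of this span, and let γ_i ≤ 1 be a lower bound on the least singular value of Q_i. Lemma 3.3 provides I₀ and Q₀, with γ₀ = 1.

In stage i, let Π project onto the orthogonal complement of col(Q_{i−1}). The matrix ΠA_i has at least g_{i−1} − d_i singular values of size at least 1/P. Apply Lemma 4.2 to it. Add the selected circuits to I_{i−1}, and append their *unprojected* columns A_S to Q_{i−1}. At most g_{i−1} circuits are added, and

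g_i ≤ d_i + O(σ).

If v = Q_{i−1}x + A_Sy, then ‖y‖ ≤ P³‖Πv‖ ≤ P³‖v‖. Consequently ‖x‖ ≤ (1 + P⁴)‖v‖/γ_{i−1}, and we may take γ_i = γ_{i−1}/(3P⁴). Since P does not depend on γ_{i−1}, all γ_i are at least L^{−O(J)}. Also ‖Q_i‖ ≤ poly(L). Hence Π = I − Q(QᵀQ)⁻¹Qᵀ, with Q = Q_{i−1}, can be applied to the required accuracy in time h·L^{O(J)}.

The selected circuits weigh at most w(I₀) + Σ_i O(kt_i)·g_{i−1}. By Lemmas 3.2 and 3.3, the expectation of this quantity is

O(k²·w(𝓑_τ) + kτq_τ + kτσ).

We sum over the shells. Lemma 3.1 and the bounds τ ≤ 6L⁸ and Eσ ≤ 2h/L²⁰ give the claimed weight. The union I is independent, because different shells use disjoint coordinates outside H₀.

It remains to locate the missing dimensions. In each shell, apply Lemma 4.1 to Q_{J+1}Q_{J+1}ᵀ with η = L⁻²⁰ and λ = ηγ_{J+1}². The trace in that lemma is at most g_{J+1} + ηh = O(σ). We obtain a set X of O(σ log m) coordinates outside which the rows of Q_{J+1} are independent. So the columns of Q_{J+1} and the unit vectors of X span the coordinate space of E′.

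Let Y contain the edges of F_e for every e that is discarded or belongs to such a set X. Let it also contain the z spanner edges and the forest paths from their ends to the hubs. Then Z(H₀) ⊆ Z(Y), and so span I + Z(Y) = Z(H). Finally, |Y| = O(L⁹σ log² m) ≤ L¹⁰σ. □

### 4.3 General graphs

Suppose now that G has weights in [1, m² + 1]. Put Λ_j = m⁴L^{1−2j}, b₀ = Λ₀ and G₀ = G. For j = 1, …, 2k+1, choose b_j ∈ [Λ_j/L, Λ_j] with ln b_j uniform, and obtain G_j from G_{j−1} in three steps:

1. Delete the edges heavier than Λ_j.
2. Cluster with parameter b_j, and let r_j(v) be the distance from v to its centre.
3. Delete the edges between different clusters.

The last graph has no edges. Let H_j consist of the edges of G_{j−1} \ G_j, with every cluster of G_j contracted. Give an edge e = uv of H_j the weight

w_j(e) = w(e) + r_j(u) + r_j(v) + b_j.

Contraction identifies Z(G_{j−1})/Z(G_j) with Z(H_j). A circuit of H_j lifts through the cluster trees to a circuit of G_{j−1}, whose weight is at most the w_j-weight of the original.

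Let T be the union of breadth-first spanning forests of the graphs H_j. Then T ∩ G_j is a spanning forest of G_j for every j. Write T_e for the fundamental circuit of an edge e ∉ T.

**Lemma 4.4.** *W.h.p. every H_j is compact under the weights w_j/b_j, and w(T_e) ≤ L⁸b_j for e ∈ H_j \ T. Moreover, under the weights w_j,*

E Σ_j (μ(H_j) + w_j(H_j)) = O(k³)·(μ(G) + w(G)).

*Proof.* Edges of G_{j−1} weigh at most Λ_{j−1} ≤ L³b_j. So w_j/b_j takes values in [1, L⁴].

Two vertices in a component of G_{j−1} are joined by a path of length O(b_{j−1} log m). Split it into O((b_{j−1}/b_j) log m) subpaths of length at most b_j, separated by single edges. By Lemma 2.2(b), the path meets O((b_{j−1}/b_j) log² m) ≤ L⁴ clusters. This proves compactness.

Let ρ_j be the largest weight of a path in T ∩ G_j. The same count gives

ρ_{j−1}/b_{j−1} ≤ O(log² m)·(L³ + ρ_j/b_j).

There are O(k) levels and the last ρ_j is zero, so ρ_j ≤ L⁴b_j for all j. Hence w(T_e) ≤ L³b_j + ρ_{j−1} ≤ L⁸b_j.

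Now condition on G_{j−1}, and let e = uv be one of its edges. Given b_j and the centre of u, the edge is removed at level j with probability at most 2w(e)/b_j. This is trivial if w(e) > Λ_j, and is Lemma 2.2(a) otherwise. The same holds with v in place of u. By Lemma 2.2(c),

E[w_j(e)·1{e ∉ G_j} | G_{j−1}] = O(k)·w(e).  (1)

An edge e of G is removed before level j with probability at most Σ_{i<j} 2w(e)L/Λ_i = O(w(e)/(LΛ_j)). Also r_j = O(Λ_j log m). Together with (1), this shows for every edge e = uv of G that

E[(r_j(u) + r_j(v))·1{e ∉ G_j}] = O(k)·w(e).  (2)

Given a circulation of G, restrict it to G_j and route the resulting imbalances along the cluster trees. This is a linear map onto Z(G_j). It sends a circuit C to an integer circulation of weight at most

w(C) + Σ_{uv ∈ C∖G_j} (r_j(u) + r_j(v)).

By (2) and Lemma 2.1(a), Eμ(G_j) = O(k)μ(G). Projecting an MCB of G_{j−1} to H_j and using (1) now gives Eμ(H_j) = O(k²)μ(G). Equation (1) also gives E w_j(H_j) = O(k)w(G). Sum over the O(k) levels. □

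Apply Lemma 4.3 to every H_j, and lift the selected circuits. Let I be the set of all lifts, and let Y be the union of the edge sets with T removed. Induction along the chain of spaces Z(G_j) shows that I is independent and that

span I + Z(T ∪ Y) = Z(G).  (3)

If H_j has h_j edges, then h_jb_j ≤ w_j(H_j). Lemmas 4.3 and 4.4 therefore give

E[w(I) + L·Σ_{e∈Y} w(T_e)] = O(k⁵)·(μ(G) + w(G)).  (4)

### 4.4 Completing the basis

We know how many cycles are missing, but we cannot afford to test which of the circuits T_e are needed. We use random combinations instead. Their densities follow the idea of Wiedemann [1986], and the last few are analysed in the manner of Komlós [1967].

*Preparation.* Let Ĝ be the input without its bridges, and let W = w(Ĝ) ≤ μ(Ĝ). If W = 0, any fundamental basis is optimal. Otherwise replace w(e) by 1 + ⌊m²w(e)/W⌋. After rescaling by W/m², no weight has decreased and μ has grown by at most W. So the rounding loses a factor of at most two.

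Let a, g and l be constants, fixed below. Every graph whose cycle space has dimension at least a suitable multiple of gl·log(gl) contains gl edge-disjoint circuits [Erdős and Pósa 1962]. If the dimension of Z(Ĝ) is smaller, a fundamental basis has weight O(W), and we return it.

Otherwise we find such circuits D₁, …, D_{gl} in linear time. Add sufficiently many, but O(1), edges to a spanning forest, prune leaves, suppress vertices of degree two, and search exhaustively. Divide the circuits into g groups of l. Delete one edge of each D_i, and call the resulting graph G. Then

Z(Ĝ) = Z(G) ⊕ span{D_i},

and μ(G) = O(μ(Ĝ)) by Lemma 2.1(b). We compute I, T and Y for this graph G.

*Random cycles.* Consider a graph with a spanning forest, and represent circulations by their entries on the non-tree edges. For a set U of non-tree edges, add their fundamental circuits modulo 2 and orient the result along closed trails. This gives a {−1, 0, 1}-circulation C(U), whose representing vector is ±1 on U and zero elsewhere.

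Let V be a rational subspace of codimension c. Its integer points form a direct summand of the integer lattice. Their reductions modulo 2 therefore form a subspace V̄ that also has codimension c. If C(U) ∈ V, then the indicator vector of U lies in V̄.

On V̄, some c coordinates are determined by the others. So if U contains each non-tree edge independently with probability p ≤ 1/2, then, as in Odlyzko [1988],

Pr[C(U) ∈ V] ≤ (1 − p)^c.  (5)

*Three phases.* The algorithm keeps track of codimensions by counting, on the assumption that every added cycle is independent of the earlier ones.

1. While the codimension c in Z(G) exceeds a, add C(U), formed in T ∪ Y. Here U ⊆ Y is sampled with p = min(1/2, (2 ln m)/c).
2. While the codimension in Z(Ĝ) exceeds a, add C(U), formed in Ĝ with p = 1/2.
3. Add a cycles of the form Σ ±D_i, with independent uniform signs.

In phase 1, by (3), the current span meets Z(T ∪ Y) in a subspace of codimension c. By (5), each of the first two phases therefore adds a dependent vector with probability at most 2^{−a} + 1/m.

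Let V₁ and V₂ be the spans after phases 1 and 2, and let c be the codimension of V₁ in Z(Ĝ). Adding one group of circuits D_i to V₁ leaves codimension c − l. The c − a vectors of phase 2 are uniform modulo 2. They span the corresponding quotient over F₂, except with probability 2^{a−l}. If they do, they also span the rational quotient, since a proper rational subspace has a proper reduction.

So, except with probability g·2^{a−l}, the space V₂ together with any one group spans Z(Ĝ). Every non-zero linear functional that vanishes on V₂ is then non-zero on at least g of the circuits D_i.

Before each step of phase 3, choose a non-zero functional φ that vanishes on the current span. A sum of reals with independent uniform signs, at least g of them non-zero, vanishes with probability at most g^{−1/2} [Erdős 1945]. This bounds the probability that φ(Σ ±D_i) = 0.

The total probability of a dependence is thus at most

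2^{1−a} + g·2^{a−l} + a·g^{−1/2} + o(1).

Choosing first a, then g, then l sufficiently large makes this less than 1/10.

*Weight and time.* The sampling probabilities of phase 1 sum to O(log² m) ≤ L. So its expected weight is covered by (4). Phases 2 and 3 add O(1) cycles, each of weight at most w(Ĝ). The expected total weight is O(k⁵)μ(Ĝ).

Each member of I consists of poly(L) edges and paths in cluster trees. In phase 1, compress T to the endpoints of U and their lowest common ancestors. This describes and orients C(U) as a union of O(|U|) edges and tree paths, in time O(|U| log m). The remaining cycles are stored explicitly. Markov's inequality, applied to the weight and to the running time, completes the proof of our main result.

**Theorem 4.5.** *Let k be an integer with 2 ≤ k ≤ (log m)^{1/3}. For a directed graph with non-negative weights, an O(k⁵)-approximate minimum cycle basis over Q can be computed in time m^{1+O((log log m)/k)}, with success probability 3/4. Its members are {−1, 0, 1}-circulations, given as lists of edges and of paths in O(k) forests.*

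Taking k = ⌈(log log m)^{6/5}⌉ gives ratio O((log log m)⁶) in time m^{1+o(1)}. For fixed ε > 0, taking k = Θ(ε⁻¹ log log m) gives ratio O((ε⁻¹ log log m)⁵) in time O(m^{1+ε}).

For unit weights we have μ = O(m log m) [Rizzi 2009]. The basis then has O(k⁵m log m) edges in total, and can be listed explicitly within these bounds.

## 5. ESTIMATING THE WEIGHT

The factor log log m in the exponent arises because the stages of Lemma 4.3 build on one another. To estimate μ, it is enough to run them separately.

In each shell, run every stage i ≤ J directly from I₀. Since Q₀ is orthonormal, this takes time h·poly(L). Let g′_i be the resulting codimension, and put g′₀ = g₀. As before, g′_i ≤ d_i + O(σ). Moreover, g′_i is at least the true codimension of the span of π(I₀ ∪ 𝒜_i).

Imagine extending I₀ greedily through 𝒜₁, …, 𝒜_{J+1}. This would take at most g′_{i−1} members of 𝒜_i and would end with a basis of Q^{E′}. Its weight would be at most

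w(I₀) + Σ_{i=1}^{J+1} g′_{i−1}·max{w(C) : C ∈ 𝒜_i},

where an empty maximum is zero. We can compute this number. Add it up over all shells and all graphs H_j, undoing the scaling by b_j.

Define Y as before, but from the spanner edges and the discarded edges only. Add the weights of the circuits T_e for e ∈ Y and of the circuits D_i. The result bounds the weight of a spanning family of Z(Ĝ), so by Lemma 2.1(a) it is at least μ(Ĝ). The calculation that led to (4) bounds its expectation by O(k⁵)μ(Ĝ). In the special cases of Section 4.4 we return the weight of the fundamental basis. Markov's inequality gives the following.

**Theorem 5.1.** *Let k be an integer with 2 ≤ k ≤ (log m)^{1/3}, and let G be a directed graph with non-negative weights. In time m^{1+O(1/k)} one can compute a number that lies between μ(G) and O(k⁵)μ(G) with probability 3/4. In particular, for every fixed ε > 0, the weight of a minimum cycle basis over Q can be estimated within a factor O(ε⁻⁵) in time O(m^{1+ε}).*

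## 6. CONCLUSIONS AND OPEN PROBLEMS

We have shown that, over Q, almost linear time suffices for an approximation ratio polynomial in log log m, and that time O(m^{1+ε}) suffices for a constant-factor estimate of the weight. Outside small clusters, the algorithms use only shortest path computations, sparse matrix-vector products and random sampling. We have made no attempt to optimize the constants, which are large.

Three questions remain open.

1. Can a basis of weight O(μ(G)) be constructed in time O(m^{1+ε})? Our obstacle is the loss of conditioning over the O(log log m) stages.
2. Is a ratio o(log n) possible in subquadratic time over F₂? Lemmas 2.3 and 4.2 rely on real singular values, and we know no substitute for them.
3. Can every member of the basis be made a circuit within the same time? Any basis can be converted to a circuit basis without increasing its weight, but the usual conversion needs exact independence tests.
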